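# A Threshold Theorem for Online Adaptive Clustering in Robust Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the clusters of a coalitional controller must be to enforce hard constraints almost as well as a centralized one. We consider linear networks of bounded degree with local convex constraints and bounded, but arbitrarily strong, couplings. The network must be robustly feasible under centralized control. It must also either have a graph of bounded asymptotic dimension, such as a lattice, tree or planar graph, or admit a uniformly stabilizing decentralized gain. For every $\varepsilon\in(0,1)$ we construct a predictive controller, without a supervisor, that is safe and input-to-state stable on $1-\varepsilon$ times the maximal centralized safe set, for all disturbances in $1-\varepsilon$ times the centralized disturbance set. If disturbances exceed a background level at a rate $p$ below a threshold, then after a fixed transient the largest cluster among $N$ agents has size $O(1+\log N/\log(1/p))$ with high probability. The background level and the threshold are independent of $N$. On a chain example this order is necessary for every protocol, and every state-independent schedule needs one cluster of size $N$. Further examples show that neither the threshold nor the structural assumption can be removed.

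## I. Introduction

Coalitional model predictive control (MPC) lets agents share information inside clusters whose composition changes over time [2], [3]. Its appeal is that coordination is paid for only when it is needed. Many rules for choosing the clusters have been proposed; see the review [4] and the cost-based rule in [5].

Van Dijk, Heemels and Chanfreut Palacio [1] make this choice state dependent. They score each cluster by the gap between a tube-based upper bound on its cost and an optimistic lower bound, and they prove recursive feasibility and practical stability. Every admissible cluster must withstand the worst couplings from outside, so under strong coupling only the centralized partition may remain. The selection step also needs data from the whole network, and no bound is given on the size of the selected clusters.

This leaves open a basic question. *Can state-dependent clustering retain the feasible region and disturbance tolerance of centralized control with small clusters, and is state dependence necessary for this?*

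Existing locality results address a different resource. Truncated gains and responses are near-optimal for unconstrained linear-quadratic problems on graphs of subexponential growth [6], [7], and system level synthesis handles constraints for localizable plants [8], [9]. These schemes use overlapping neighborhoods at every step, so their communication links generally join the whole network into one cluster. Regret certificates for small fixed teams are available for Markov decision processes with decoupled dynamics [10]. Closest in aim is [11], where agents disconnect while a barrier certificate remains valid. We know of no earlier result that combines near-centralized feasibility with a bound on the size of the communicating components.

Our starting point is the optimistic problem of [1], in which the couplings from outside are decision variables. There it serves only as a benchmark. Here we use it for control. It is a relaxation of the centralized problem, so strong coupling cannot make it infeasible. We solve it on overlapping patches and blend the solutions with slowly varying weights. The fictitious boundary values then produce only a small perturbation, and large clusters are needed only near large prediction errors.

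Several ingredients are borrowed. Averaging local relaxations is used for linear programs in [12], and the weights in our first switching rule follow a standard construction in coarse geometry [13]. Driving a controller by reconstructed disturbances, and treating small and large ones differently, appears in [14]. Resetting a prediction error at a threshold is classical in event-based control [15]. Our noise model and counting argument follow threshold theorems for fault-tolerant computation [16], [17].

The contributions are as follows. The first two hold under Assumptions 1–3: uniform local bounds, centralized robust feasibility, and either bounded graph dimension or decentralized stabilizability.

1. A supervisor-free clustering controller is recursively feasible, safe and input-to-state stable on $1-\varepsilon$ times the centralized state and disturbance sets (Theorems 1 and 3).
2. When large disturbances are sufficiently rare, its cluster sizes have an exponential tail after a fixed transient, uniformly in $N$ (Theorem 2).
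3. On explicit tree networks, the resulting order $\log N/\log(1/p)$ is optimal, state-independent schedules must be centralized, and frequent large disturbances force clusters of polynomial expected size (Theorem 4). Without Assumption 3, the cluster-size guarantee fails for every protocol (Theorem 5).

The constants are conservative. The comparison with centralized control concerns feasibility and disturbance tolerance; we do not bound the ratio of quadratic costs.

Section II sets up the problem. Section III develops the optimistic controller. Section IV gives the algorithm and its guarantees, Section V proves the lower bounds, and Section VI concludes.

#### Notation

Each agent's state and input spaces carry a norm $|\cdot|$, and matrix blocks carry the induced norm. For stacked vectors, $\|x\|=\max_i|x_i|$, and $\|M\|$ is the induced norm. A set of agents used as a subscript denotes stacking or a Cartesian product. The symbols $\oplus$ and $\ominus$ are the Minkowski sum and Pontryagin difference, and $(t)_+=\max\{t,0\}$. Graph distance is $\operatorname{dist}$, with value $\infty$ for the empty set, and $\operatorname{Ball}(i,R)=\{j:\operatorname{dist}(i,j)\le R\}$.

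## II. Problem Formulation

### A. Dynamics

Let $G=(\mathcal N,E)$ be an undirected graph on $N$ agents, with dynamics

$$x_i(k+1)=\sum_j\big(A_{ij}x_j(k)+B_{ij}u_j(k)\big)+d_i(k). \tag{1}$$

The blocks $A_{ij},B_{ij}$ vanish when $\operatorname{dist}(i,j)>1$. The constraints are $x_i\in\mathcal X_i$ and $u_i\in\mathcal U_i$, and the unmeasured disturbance satisfies $d_i\in\mathcal D_i$. Write $\mathcal X,\mathcal U,\mathcal D$ for the product sets.

**Assumption 1.** There are constants $a\ge1$, $\rho\in(0,1]$ and $\Delta\ge2$ such that, for every $i$:

1. agent $i$ has at most $\Delta$ neighbors, and $\sum_j(|A_{ij}|+|B_{ij}|)\le a$;
2. $\mathcal X_i,\mathcal U_i,\mathcal D_i$ are compact and convex, and $\mathcal X_i,\mathcal U_i$ lie in the unit ball;
3. $\mathcal U_i$ and $\mathcal D_i$ contain the ball of radius $\rho$ about the origin.

Let $\mathcal S$ be the maximal robust controlled invariant set, that is, the largest subset of $\mathcal X$ such that

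$$\forall x\in\mathcal S\ \ \exists u\in\mathcal U:\quad Ax+Bu\in\mathcal S\ominus\mathcal D .$$

It consists of exactly those initial states from which some causal centralized controller can enforce the constraints against all disturbances in $\mathcal D$.

**Assumption 2.** $\mathcal D\subseteq\mathcal S$.

If all sets are symmetric about the origin, this only says that $\mathcal S\neq\emptyset$. Indeed, $\mathcal S\ominus\mathcal D$ is then nonempty, convex and symmetric, so it contains $0$.

**Assumption 3.** At least one of the following holds.

- **(I) Bounded dimension.** There are an integer $\nu\ge1$ and a function $s$ with the following property. For every integer $R\ge1$ there are $\nu+1$ partitions of $\mathcal N$ into connected cells of at most $s(R)$ agents, such that every ball of radius $R$ lies in a cell of at least one of them. In this case set $K=0$ and $F=A$.
- **(II) Decentralized stabilizability.** There are $K=\operatorname{blkdiag}(K_i)$ and an integer $m\ge1$ such that $|K_i|\le a$, and $F=A+BK$ satisfies $\sum_j|F_{ij}|\le a$ and $\|F^m\|\le1/4$.

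Condition (I) restricts only the graph. It holds, with common $\nu$ and $s$, on every bounded-degree class of asymptotic dimension at most $\nu$. By definition, such graphs can be colored with $\nu+1$ colors so that each color splits into pieces of bounded diameter lying more than $2R$ apart. For each color, take the $R$-neighborhoods of its pieces, add the remaining agents as singletons, and pass to connected components. Examples are trees ($\nu=1$), subgraphs of $\mathbb Z^\nu$, and planar graphs or any other proper minor-closed class ($\nu=2$) [18].

Condition (II) allows any bounded-degree graph. The feedback $u=Kx$ need not satisfy the constraints.

### B. Multi-Cluster Network

We count all communication, including that used to choose the clusters.

**Definition 1.** In a *protocol*, every agent has a memory that initially holds offline data. At time $k$, agent $i$ stores $x_i(k)$. A fixed number of synchronous rounds follows; this number may depend on the network. In each round, the agent sends each neighbor an arbitrary message or nothing, and stores what it receives. It then applies $u_i(k)$. All its decisions are Borel functions of its memory.

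An edge is *active* at time $k$ if a message crosses it in any of these rounds. The *clusters* at time $k$ are the connected components formed by the active edges, and $\mathcal C_i(k)$ denotes the cluster of agent $i$.

As usual in coalitional control, exchange inside a cluster is exact and is completed within one sampling period.

### C. Design Objectives

Fix $\varepsilon\in(0,1)$. Call a scenario *admissible* if

$$x(0)\in(1-\varepsilon)\mathcal S,\qquad d(k)\in(1-\varepsilon)\mathcal D\quad\text{for all }k\ge0 .$$

We require constraint satisfaction and stability in every admissible scenario. Probability enters only in the bound on cluster sizes.

**Definition 2.** A random disturbance is *$(\eta,p)$-sparse* if, for every finite $Z\subset\mathcal N\times\mathbb Z_{\ge0}$,

$$\Pr\big(|d_j(t)|>\eta\text{ for all }(j,t)\in Z\big)\le p^{|Z|}.$$

Independent disturbances that exceed $\eta$ with probability at most $p$ are an example. Values below $\eta$ may be persistent and adversarial.

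A *constant* will mean a quantity that depends only on $\varepsilon,a,\rho,\Delta$ and on either $(\nu,s,H)$ or $m$. Here $H\ge\nu+1$ is a freely chosen integer period used under (I). Constants do not depend on $N$ or on the dimensions of the agents.

## III. Optimistic MPC & The Blending Mismatch

### A. Patch-Level Optimistic MPC

A *patch* is a connected set $\alpha$ of agents, and $\partial\alpha$ is its set of outside neighbors. Patches may overlap. They are units of computation, whereas clusters are units of communication. The *optimistic system* of $\alpha$ is

$$z_i^+=\sum_{j\in\alpha\cup\partial\alpha}(A_{ij}z_j+B_{ij}v_j)+d_i,\qquad i\in\alpha .$$

Its state is $z_\alpha\in\mathcal X_\alpha$ and its disturbance is $d_\alpha\in\mathcal D_\alpha$. Its control inputs are $v_j\in\mathcal U_j$ for $j\in\alpha\cup\partial\alpha$, together with $z_j\in\mathcal X_j$ for $j\in\partial\alpha$.

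Let $\mathcal S_\alpha$ be its maximal robust controlled invariant set, and let $\gamma_\alpha(z)=\min\{\gamma\ge0:z\in\gamma\mathcal S_\alpha\}$. Choose any horizon $N_{\rm p}\ge1$ and finite convex stage costs $\ell_i$. Given $z$, put $\gamma=\gamma_\alpha(z)$ and solve

$$
\begin{aligned}
\min\ &\sum_{t=0}^{N_{\rm p}-1}\sum_{i\in\alpha}\ell_i(z_{i,t},v_{i,t})\\
\text{s.t. }&z_{\alpha,0}=z,\qquad z_{i,t+1}=\textstyle\sum_j(A_{ij}z_{j,t}+B_{ij}v_{j,t})\quad(i\in\alpha),\\
&z_{j,t}\in\gamma\mathcal X_j\quad(j\in\partial\alpha),\qquad v_{j,t}\in\gamma\mathcal U_j\quad(j\in\alpha\cup\partial\alpha),\\
&z_{\alpha,t+1}\in\gamma(\mathcal S_\alpha\ominus\mathcal D_\alpha),\qquad t=0,\dots,N_{\rm p}-1 .
\end{aligned}\tag{2}
$$

Ties are broken by least Euclidean norm, so agents with the same data obtain the same solution.

**Lemma 1.** Under Assumptions 1 and 2, $\mathcal S_\alpha$ is compact and convex and contains the projection of $\mathcal S$. Moreover,

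$$0\in\mathcal S_\alpha\ominus\mathcal D_\alpha\subseteq(1+\rho)^{-1}\mathcal S_\alpha ,$$

and (2) is feasible for every $z$.

*Proof.* The closed convex hull of a robust controlled invariant set is again one, because the constraint sets are compact and convex. Hence $\mathcal S_\alpha$ is compact and convex.

Given $x\in\mathcal S$ and a corresponding input $u$, the optimistic system can use $z_j=x_j$ and $v_j=u_j$. Thus the projection of $\mathcal S$ is robust controlled invariant and lies in $\mathcal S_\alpha$. In particular $\mathcal D_\alpha\subseteq\mathcal S_\alpha$, so $0\in\mathcal S_\alpha\ominus\mathcal D_\alpha$ and $\gamma_\alpha$ is finite.

If $f\in\mathcal S_\alpha\ominus\mathcal D_\alpha$, then $\|f\|\le1$. Therefore $\rho f\in\mathcal D_\alpha$ and $(1+\rho)f\in\mathcal S_\alpha$.

Finally, write $z=\gamma z'$ with $z'\in\mathcal S_\alpha$. Applying invariance $N_{\rm p}$ times from $z'$ and scaling by $\gamma$ gives a feasible point of (2). ∎

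### B. The Blended Controller

Define the constants

$$
\Lambda=\begin{cases}\sum_{l=0}^{H-2}a^l&\text{under (I)},\\ 2ma^m&\text{under (II)},\end{cases}
\qquad\theta=\frac{\varepsilon\rho}{4a},\qquad\eta=\frac{\theta}{4\Lambda},\qquad\sigma=\frac{\rho\eta}{a}. \tag{3}
$$

At time $k$, a switching rule supplies a family $\mathcal A(k)$ of *live* patches, weights $\varphi_\alpha(i,k)\ge0$, and numbers $\xi_i(k)\in[0,1]$. A weight vanishes unless $\alpha\in\mathcal A(k)$ and $i\in\alpha$. We set $\mathcal A(-1)=\emptyset$.

Every live patch has a virtual state $z^\alpha_\alpha(k)$, at which it solves (2). Denote the solution at $t=0$ by $z_j^\alpha(k),v_j^\alpha(k)$ for $j\in\alpha\cup\partial\alpha$. Denote the predicted state $z_{\alpha,1}$ by $f^\alpha(k)$, with $f^\alpha(k)=0$ if $\alpha$ is not live. The controller is

$$
\begin{aligned}
y_i(k)&=x_i(k)-\sum_{\alpha\in\mathcal A(k-1)}\varphi_\alpha(i,k)f_i^\alpha(k-1),\\
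z_i^\alpha(k)&=f_i^\alpha(k-1)+\xi_i(k)y_i(k),\qquad i\in\alpha\in\mathcal A(k),\\
e_i(k)&=(1-\xi_i(k))\,y_i(k),\\
u_i(k)&=\sum_\alpha\varphi_\alpha(i,k)v_i^\alpha(k)+K_ie_i(k).
\end{aligned}\tag{4}
$$

Here $y_i$ is the prediction error of agent $i$. The part $\xi_iy_i$ is announced to its patches, and the remainder $e_i$ stays private. The rule must satisfy three conditions.

- **(W1)** $\sum_\alpha\varphi_\alpha(i,k)\le1$, with equality if $\xi_i(k)>0$.
- **(W2)** For every agent $i$ and every neighbor $j$,
$$\sum_\alpha|\varphi_\alpha(i,k)-\varphi_\alpha(j,k)|\le\frac\sigma2,\qquad\sum_{\alpha\in\mathcal A(k)}|\varphi_\alpha(i,k+1)-\varphi_\alpha(i,k)|\le\frac\sigma2 .$$
- **(W3)** $\xi_i(k)=1$ if $|y_i(k)|>\theta$. Consequently $\|e(k)\|\le\theta$.

### C. The Blending Mismatch

Let $\gamma(k)$ be the largest value of $\gamma_\alpha(z_\alpha^\alpha(k))$ over the live patches, or $0$ if there are none.

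**Lemma 2.** Under Assumptions 1–3, (W1) and (W2), for all $k\ge0$,

$$x_i(k)=\sum_\alpha\varphi_\alpha(i,k)z_i^\alpha(k)+e_i(k), \tag{5}$$

$$y(k+1)=Fe(k)+d(k)+c(k),\qquad\|c(k)\|\le a\sigma\gamma(k). \tag{6}$$

*Proof.* By (4) and (W1), the sum in (5) equals $x_i-y_i+\xi_iy_i$. This proves (5).

Substitute (5) and the input law into (1). Use $f_i^\alpha=\sum_j(A_{ij}z_j^\alpha+B_{ij}v_j^\alpha)$ for $i\in\alpha$. This gives the identity in (6), with

$$
\begin{aligned}
c_i(k)={}&\sum_j\sum_\alpha\big(\varphi_\alpha(j,k)-\varphi_\alpha(i,k)\big)\big(A_{ij}z_j^\alpha(k)+B_{ij}v_j^\alpha(k)\big)\\
&+\sum_{\alpha\in\mathcal A(k)}\big(\varphi_\alpha(i,k)-\varphi_\alpha(i,k+1)\big)f_i^\alpha(k).
\end{aligned}
$$

Only terms with $j\in\alpha\cup\partial\alpha$ occur. The vectors $z_j^\alpha,v_j^\alpha,f_i^\alpha$ have norm at most $\gamma(k)$. Hence (W2) gives $|c_i(k)|\le(a+1)\sigma\gamma(k)/2\le a\sigma\gamma(k)$. ∎

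From now on, put $d(-1)=x(0)$, and set all other signal values at negative times to zero. Then (6) holds at negative times as well.

## IV. Dynamic Clustering Algorithm

### A. Switching Criterion

The rule must prevent the private remainder $e$ from reaching the threshold on its own. Under (I) it is removed by periodic sweeps. Under (II) it decays.

**Rule I.** Let $R_1=\lceil8(\nu+1)/\sigma\rceil$. The patches are the cells of the $\nu+1$ partitions for radius $R_1$, counted with multiplicity. They are live at all times $k\ge0$, with weights

$$\psi_\alpha(i)=\min\{R_1,\operatorname{dist}(i,\mathcal N\setminus\alpha)\},\qquad\varphi_\alpha(i,k)=\frac{\psi_\alpha(i)}{\sum_{\alpha'}\psi_{\alpha'}(i)} .$$

Let $\mathcal P_0,\dots,\mathcal P_\nu$ be the partitions for radius $R_2=s(R_1)+H$. Time $k$ is a *sweep time* if $k\equiv t\pmod H$ for some $t\in\{0,\dots,\nu\}$. At such a time, agent $i$ is *scheduled* if all patches containing $i$ lie in its cell of $\mathcal P_t$. At other times no agent is scheduled.

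An unscheduled agent with $|y_i(k)|>\theta$ is a *trigger*. Set $\xi_i(k)=1$ for scheduled agents and triggers, and $\xi_i(k)=0$ otherwise. Only agents with $\xi_i(k)=1$ start a transmission, and they flood $y_i(k)$ through their patches.

**Rule II.** There are no sweep times. Let

$$T=\lceil2/\sigma\rceil,\qquad r=\lceil\max\{4T/\sigma,\,2m^2a^m\}\rceil .$$

Every agent with $|y_i(k)|>\theta$ is a trigger. Let $\delta_k(i)$ be the distance from $i$ to the triggers at time $k$, and set

$$\xi_i(k)=\big(1-\delta_k(i)/r\big)_+,\qquad\chi_k(i)=\min\{1,(2-\delta_k(i)/r)_+\}.$$

Each connected component of $\{\chi_t>0\}$ is a new patch *born* at time $t$. It is live for $t\le k<t+T$. For such a patch $\alpha$ and $i\in\alpha$, put

$$\varphi_\alpha(i,k)=h_{t,k}(i)-h_{t-1,k}(i),\qquad h_{t,k}(i)=\max_{0\le t'\le t}\Big(\chi_{t'}(i)-\frac{k-t'}{T}\Big)_+,$$

where $h_{-1,k}=0$.

Triggers send hop counters, which are forwarded by agents with $\delta_k<2r$. These agents then identify their component by flooding. All other agents set $\xi_i=\chi_k(i)=0$. At every step, the members of each live patch exchange their values $\xi_iy_i$. Thus every active edge has an endpoint in a live patch.

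> **Algorithm 1: Dynamic clustering, agent $i$ at time $k$**
>
> 1. Measure $x_i(k)$ and compute $y_i(k)$.
> 2. Communicate according to Rule I or Rule II.
> 3. Update a local copy of the virtual state of each live patch containing $i$.
> 4. Solve (2) for these patches and apply $u_i(k)$ from (4).

**Lemma 3.** Under the corresponding case of Assumption 3, each rule satisfies (W1)–(W3), and Algorithm 1 is a protocol.

*Proof.* Condition (W3) is immediate.

For Rule I, $\sum_\alpha\psi_\alpha(i)\ge R_1$, because some patch contains $\operatorname{Ball}(i,R_1)$. For neighbors $i,j$, each partition contributes at most $2$ to $\sum_\alpha|\psi_\alpha(i)-\psi_\alpha(j)|$. After normalization, the total variation is at most $4(\nu+1)/R_1\le\sigma/2$. The weights sum to one and do not depend on time.

For Rule II, the difference $h_{t,k}(i)-h_{t-1,k}(i)$ is nonnegative. It vanishes if $\chi_t(i)=0$ or $k\ge t+T$. Hence the weights sum to $h_{k,k}(i)\in[\chi_k(i),1]$. This gives (W1), since $\xi_i(k)>0$ implies $\chi_k(i)=1$.

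Each $h_{t,k}$ changes by at most $1/r$ across an edge, and neighbors in $\{\chi_t>0\}$ belong to the same patch. Live patches have at most $T$ birth times. The spatial variation is therefore at most $2T/r\le\sigma/2$.

For $t\le k$ we have $h_{t,k+1}=(h_{t,k}-1/T)_+$. The map $h\mapsto(h-1/T)_+$ is nondecreasing and $1$-Lipschitz, so no existing weight increases. Their total decrease is $h_{k,k}-h_{k,k+1}\le1/T\le\sigma/2$. This proves (W2).

Under both rules, the weights needed in Step 1 are known to agent $i$ before communication starts. All members of a patch receive the same announcements, so their copies agree by induction. ∎

### B. Theoretical Guarantees

#### 1) Recursive feasibility

**Theorem 1.** Under Assumptions 1–3, in every admissible scenario, Algorithm 1 is well defined and satisfies $x(k)\in\mathcal X$, $u(k)\in\mathcal U$ and $\gamma(k)\le\bar\gamma:=1-\varepsilon/2$ for all $k\ge0$.

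*Proof.* Problem (2) is always feasible by Lemma 1.

At time $0$, each virtual state is a projection of $x(0)-e(0)$. Since $\|e(0)\|\le\theta\le\varepsilon\rho/2$, we have $-e(0)\in(\varepsilon/2)\mathcal D$. Lemma 1 and convexity give $\gamma(0)\le\bar\gamma$.

Suppose $\gamma(k)\le\bar\gamma$. Since $\sigma\le\theta$,

$$\|Fe(k)+c(k)\|\le a(\theta+\sigma)\le\varepsilon\rho/2 .$$

By (6), $y_i(k+1)\in\bar\gamma\mathcal D_i$, and hence also $\xi_i(k+1)y_i(k+1)\in\bar\gamma\mathcal D_i$. Every patch live at time $k+1$, including a new one, has $f^\alpha(k)\in\bar\gamma(\mathcal S_\alpha\ominus\mathcal D_\alpha)$. Its virtual state therefore lies in $\bar\gamma\mathcal S_\alpha$, which completes the induction.

By (W1), the blended state in (5) lies in $\bar\gamma\mathcal X_i$, and the blended input in (4) lies in $\bar\gamma\mathcal U_i$. The remaining terms $e_i$ and $K_ie_i$ have norm at most $a\theta\le\varepsilon\rho/2$. Both $\mathcal X_i\supseteq\mathcal D_i$ and $\mathcal U_i$ contain the ball of radius $\rho$, so the constraints hold. ∎

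#### 2) Cluster sizes

The next lemma shows that triggers cannot sustain one another. Each has a nearby, recent, external cause.

**Lemma 4.** Under Assumptions 1–3 there is a constant $L_0$ with the following property. In an admissible scenario, if $i$ is a trigger at time $k$, then $|d_j(t)|>\eta$ for some $j\in\operatorname{Ball}(i,L_0)$ and $k-L_0\le t<k$.

*Proof.* Put $w(t)=d(t-1)+c(t-1)$, so that

$$y(t)=Fe(t-1)+w(t). \tag{7}$$

By Theorem 1 and (3), $\|c\|\le a\sigma\le\eta$. Thus $|w_j(t)|\le2\eta$ whenever $|d_j(t-1)|\le\eta$.

*Rule I.* Let $i$ be unscheduled at time $k$. Some sweep partition has a cell containing $\operatorname{Ball}(i,R_2)$. Extending the schedule periodically, this partition is used at a time $k-l$ with $0\le l\le H-1$.

Every patch meeting $\operatorname{Ball}(i,H-1)$ lies in $\operatorname{Ball}(i,R_2)$. Hence all $j\in\operatorname{Ball}(i,H-1)$ are scheduled at time $k-l$ and have $e_j(k-l)=0$. The last equality also holds if $k-l<0$. Since $i$ is unscheduled at time $k$, we have $l\ge1$.

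Iterate (7) $l$ times, using $|e_j|\le|y_j|$ and the sparsity of $F$. This gives

$$|y_i(k)|\le\Lambda\max\{|w_j(t)|:\ j\in\operatorname{Ball}(i,H-2),\ k-H+2\le t\le k\}. \tag{8}$$

If none of the disturbances involved exceeds $\eta$, the right side is at most $2\Lambda\eta=\theta/2$. So $L_0=H$ works.

*Rule II.* Here $e(t)=M_ty(t)$, where $M_t$ multiplies block $i$ by $1-\xi_i(t)$. Let $M$ be any such multiplier with values in $[0,1]$ that change by at most $1/r$ across edges. Then $\|MF-FM\|\le a/r$, and therefore $\|MF^j-F^jM\|\le ja^j/r$.

Take any $m$ such multipliers and move them to the right one at a time. This yields

$$\|FM^{(1)}\cdots FM^{(m)}-F^mM^{(1)}\cdots M^{(m)}\|\le\sum_{j=0}^{m-1}\frac{ja^m}{r}\le\frac14 .$$

A product of $m$ factors $FM$ thus has norm at most $1/2$. A product of $l$ factors has norm at most $a^m2^{-\lfloor l/m\rfloor}$. These bounds sum over $l\ge0$ to $\Lambda$.

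Choose $L_0$ with $a^m2^{-\lfloor L_0/m\rfloor}\le1/2$. Let $\Psi_0=I$ and $\Psi_l=FM_{k-1}\cdots FM_{k-l}$, with $M_t=I$ for $t<0$. Iterating (7) gives

$$y(k)=\sum_{l=0}^{L_0-1}\Psi_l\,w(k-l)+\Psi_{L_0-1}F\,e(k-L_0).$$

The last term has norm at most $\theta/2$. Block row $i$ of $\Psi_l$ involves only agents in $\operatorname{Ball}(i,l)$. If no disturbance in the stated region exceeds $\eta$, then $|y_i(k)|\le2\Lambda\eta+\theta/2=\theta$, and $i$ is not a trigger. ∎

**Theorem 2 (threshold theorem).** Under Assumptions 1–3 there are constants $L$ and $\kappa$ such that Algorithm 1 has the following properties in admissible scenarios, at every time $k\ge L$.

1. If $\|d(t)\|\le\eta$ for $k-L\le t<k$, then every cluster has at most $L$ agents.
2. If the disturbance is $(\eta,p)$-sparse, then for every agent $i$ and integer $n\ge1$,
$$\Pr\big(|\mathcal C_i(k)|>\kappa n\big)\le(\kappa p)^n. \tag{9}$$
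3. If the disturbance is $(\eta,p)$-sparse and $k$ is not a sweep time, each edge is active with probability at most $\kappa p$.

*Proof.* Take $L=L_0+s(R_1)+s(R_2)$ under Rule I, and $L=L_0+2r+T$ under Rule II. By *cells* we mean those of the current sweep partition, or singletons if $k$ is not a sweep time. Cells are connected and have at most $L$ agents.

Call $j$ *marked* if $|d_j(t)|>\eta$ for some $k-L\le t<k$. Scheduled announcements stay inside cells. By Lemma 4 and the description of the rules, every active edge between different cells has both endpoints within distance $L$ of a marked agent. This proves part 1.

Let $b_0=\Delta^{4L+2}$, which exceeds $L$ and bounds the size of every ball of radius $4L+1$. Put $\kappa=Lb_0^2$. A union bound over the times of the large disturbances shows that any $n$ given agents are all marked with probability at most $(Lp)^n$. The case $n=1$ gives part 3.

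Suppose $|\mathcal C_i(k)|>b_0n$. Then the cluster is not contained in one cell. From any member $v$, follow active edges until they first leave the cell of $v$. This gives a marked agent $\pi(v)$ within distance $2L$ of $v$.

The map $\pi$ is at most $b_0$-to-one, so its image has more than $n$ elements. The image is connected in the graph that joins agents at distance at most $4L+1$. It therefore contains a connected $n$-element set that includes $\pi(i)$.

There are at most $b_0$ choices for $\pi(i)$. Each such set is traced by a walk of $2(n-1)$ steps around a spanning tree. Hence there are at most $b_0^{2n}$ candidate sets. A union bound gives probability at most $b_0^{2n}(Lp)^n=(\kappa p)^n$. Since $\kappa\ge b_0$, this proves (9). ∎

**Corollary 1.** Under the conditions of Theorem 2, let the disturbance be $(\eta,p)$-sparse with $0<p\le\kappa^{-2}$. Then $\mathbb E|\mathcal C_i(k)|\le2\kappa$ for $k\ge L$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$, all clusters at any $J$ prescribed times $k\ge L$ have size at most

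$$\kappa\left\lceil\frac{2\ln(NJ/\delta)}{\ln(1/p)}\right\rceil .$$

*Proof.* Summing (9) gives $\mathbb E|\mathcal C_i(k)|\le\kappa/(1-\kappa p)\le2\kappa$. For the second claim, use $(\kappa p)^n\le p^{n/2}$ and a union bound over agents and times. ∎

#### 3) Stability under switching

**Theorem 3.** Under Assumptions 1–3 there are constants $C$ and $\mu\in(0,1)$ such that, in every admissible scenario, Algorithm 1 gives

$$\|x(k)\|\le C\mu^k\|x(0)\|+C\bar d,\qquad\bar d:=\sup_{t\ge0}\|d(t)\| .$$

*Proof.* *Rule I.* Scheduled agents have $e_i=0$, and (8) bounds $|e_i|$ for the others. Insert this into (7) and use $1+a\Lambda\le2a\Lambda$:

$$\|y(k)\|\le2a\Lambda\max_{k-H\le t<k}\big(\|d(t)\|+a\sigma\gamma(t)\big). \tag{10}$$

Lemma 1 and subadditivity of $\gamma_\alpha$ give

$$\gamma(k)\le(1+\rho)^{-1}\gamma(k-1)+\|y(k)\|/\rho .$$

Now $(1+\rho)^{-1}\le1-\rho/2$, and $2a^2\Lambda\sigma/\rho=\varepsilon\rho/8$ by (3). Hence

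$$\gamma(k)\le\Big(1-\frac\rho4\Big)\max_{k-H\le t<k}\gamma(t)+\frac{2a\Lambda}{\rho}\max_{k-H\le t<k}\|d(t)\| .$$

The value $d(-1)=x(0)$ enters only for $k<H$. Induction over blocks of $H$ steps gives $\gamma(k)\le C'(1-\rho/4)^{k/H}\|x(0)\|+C'\bar d$ for a constant $C'$. The claim follows from (10) and $\|x(k)\|\le\gamma(k)+\|y(k)\|$.

*Rule II.* If $\bar d>\eta$, Theorem 1 gives $\|x(k)\|\le1\le\bar d/\eta$. So suppose $\bar d\le\eta$.

If also $\|x(0)\|\le\eta$, Lemma 4 excludes all triggers. Then $x(k+1)=Fx(k)+d(k)$, and the claim follows from $\|F^m\|\le1/4$ and $\|F\|\le a$.

If $\|x(0)\|>\eta$, there are no triggers from time $L_0$ on, and no live patches from time $L_0+T$ on. Up to that time, $\|x(k)\|\le1\le\|x(0)\|/\eta$. Afterwards the same linear recursion applies. ∎

**Remark 1.** Without disturbances, as in [1], the state converges exponentially to the origin and the clusters are bounded from time $L$ on. Under Rule I, sweeps occupy the fraction $(\nu+1)/H$ of all steps. This fraction can be made arbitrarily small at the price of worse constants, including a smaller $\eta$.

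**Remark 2.** Under Rule I, each agent solves $\nu+1$ convex problems on patches of at most $s(R_1)$ agents, however large its cluster becomes. The sets $\mathcal S_\alpha$ are fixed offline. Under Rule II, patches are no larger than clusters, but $\mathcal S_\alpha$ is needed for every patch that arises. We assume access to these sets and do not bound the cost of computing them.

## V. Lower Bounds

The following results apply to all protocols in Definition 1, whatever their memory, messages or control laws.

### A. Logarithmic clusters and state dependence are necessary

Take a rooted tree in which every agent has at most $b$ children, and let $\operatorname{par}(i)$ be the parent of $i$. Agent $i$ has state $x_i=(x_i',x_i'')\in\mathbb R^2$ with the maximum norm, and

$$x_i'(k+1)=d_i'(k),\qquad x_i''(k+1)=g\big(x'_{\operatorname{par}(i)}(k)+u_i(k)\big)+d_i''(k). \tag{11}$$

The parent term is absent at the root. Let $\mathcal X_i=\mathcal D_i=[-1,1]^2$ and $\mathcal U_i=[-1,1]$. Fix $\beta\in(0,1)$ and $g\ge4b/\beta$.

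The input $u_i=-x'_{\operatorname{par}(i)}$ shows that $\mathcal S=\mathcal X$. Assumptions 1 and 2 hold with $a=2g$ and $\rho=1$. Both cases of Assumption 3 hold, since the graph is a tree and $A^2=0$. Thus Theorems 1–3 apply with $\varepsilon=1-\beta$.

For the probabilistic statements, let $d''=0$ and let the $d_i'(k)$ be independent. Each is uniform on $[-\beta,\beta]$ with probability $p\in(0,1]$, and zero otherwise. This disturbance is $(\eta,p)$-sparse for every $\eta>0$.

**Theorem 4.** Consider any protocol for (11) that enforces the constraints from $x(0)=0$ against all disturbances in $\beta\mathcal D$. Fix $k\ge1$.

1. Some such disturbance produces a cluster of all $N$ agents at time $k$. Hence, if communication at time $k$ is confined to the cells of a state-independent partition, that partition is $\{\mathcal N\}$.
2. On a path rooted at one end, with probability tending to one as $N\to\infty$, some cluster at time $k$ has more than
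$$\frac{\ln N}{2\ln(4/(3p))}$$
agents.
3. On a complete binary tree with $p>2/3$, the cluster of the root at time $k$ has expected size at least $(N/2)^{\log_2(3p/2)}$.

*Proof.* Condition on the disturbances before time $k-1$. This fixes all memories at the end of period $k-1$ and all states $x_i''(k)$. The values $\omega_i=x_i'(k)=d_i'(k-1)$ remain independent.

For a non-root agent $j$, simulate period $k$ on its subtree, with no message arriving from its parent. Let $\hat u_j$ be the resulting input of $j$. It depends only on the values $\omega_l$ in that subtree. If the edge to the parent is inactive in the real execution, then $u_j(k)=\hat u_j$. Constraint satisfaction at time $k+1$ then requires

$$|\omega_{\operatorname{par}(j)}+\hat u_j|\le1/g .$$

Call $v$ *open* if $|\omega_v+\hat u_j|>1/g$ for all its children $j$. All edges from an open agent to its children are active.

Reveal the $\omega_v$ in an order that puts children before parents. Given the earlier values, $v$ is open unless $\omega_v$ falls in one of at most $b$ fixed intervals of length $2/g$. Its conditional probability of being open is therefore at least

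$$p\Big(1-\frac{b}{g\beta}\Big)\ge q:=\frac{3p}{4}.$$

Whether an earlier agent is open is determined by the earlier values. Thus the set of open agents stochastically dominates an independent selection with probability $q$.

For part 1, all agents are open with probability at least $q^N>0$.

For part 2, let $n=\lfloor\ln N/(2\ln(1/q))\rfloor$, so $n\le2\ln N$. The claim is trivial if $n=0$. Otherwise, choose $\lfloor(N-1)/n\rfloor$ disjoint blocks of $n$ consecutive non-leaf agents. In the independent model, each block is entirely open with probability $q^n\ge N^{-1/2}$. The probability that none is entirely open is at most $\exp(-\lfloor(N-1)/n\rfloor N^{-1/2})$, which tends to zero. An open block gives a cluster of at least $n+1$ agents.

For part 3, let the tree have depth $n$. Each of its $2^n\ge N/2$ leaves is joined to the root with probability at least $q^n$. The expected cluster size is therefore at least $(2q)^n\ge(N/2)^{\log_2(2q)}$. ∎

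Part 2 matches Corollary 1 in its dependence on both $N$ and $p$. Part 3 and Corollary 1 exhibit a transition for one family of plants: the expected cluster size can be kept bounded for small $p$, and must diverge for $p>2/3$.

**Remark 3.** The background level must decrease with the coupling strength. For $g>4b$, part 1 with $\beta=4b/g$ shows that disturbances of size $8b/a$ can already force centralization. On the same plant, Rule I with $\nu=1$ and $H=2$ has $\eta=\varepsilon/(16a)$. The order $1/a$ is therefore optimal on trees.

### B. The structural assumption cannot be dropped

We use two published facts. There are $30$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from the simple eigenvalue $30$, have modulus at most $2\sqrt{29}<11$ [19]. For these graphs, the expander mixing lemma [20] bounds the number of adjacent pairs in $Y\times Y'$, for any $Y,Y'\subseteq\mathcal N$, by

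$$30|Y||Y'|/N+11\sqrt{|Y||Y'|}. \tag{12}$$

**Theorem 5.** For every $\eta\in(0,1)$ and integer $s_0\ge1$, there is a network satisfying Assumptions 1 and 2 with $(a,\rho,\Delta)=(120,1,30)$ and having the following property. Every protocol that enforces the constraints from $x(0)=0$ against all disturbances with $\|d(k)\|\le\eta$ forms a cluster of more than $s_0$ agents for one of them. This can be forced after any prescribed time. The agent dimension depends on $\eta$ and $s_0$.

*Proof.* Choose an integer $\tau$ with $2^\tau\eta>1$, a graph as above with girth greater than $2\tau s_0+1$, and an integer $n>\tau|E|$. Let $\mathcal X_i=\mathcal U_i=\mathcal D_i=[-1,1]^n$ with the maximum norm, and

$$x_i(k+1)=2\sum_{j:\{i,j\}\in E}x_j(k)+60u_i(k)+d_i(k).$$

A centralized input can cancel the sum, so $\mathcal S=\mathcal X$.

Consider the $2^{nN}$ disturbances with $d(0)\in\{-\eta,\eta\}^{nN}$ that vanish at all other times. The argument is unchanged if this single impulse is delayed. Suppose that, for all of them, the clusters at times $1,\dots,\tau$ have at most $s_0$ agents.

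There are fewer than $2^n$ possible sequences $(E_1,\dots,E_\tau)$ of active edge sets. Fix a sequence shared by more than $2^{n(N-1)}$ of the disturbances. Each $E_t$ is a forest, because its components are smaller than the girth.

*Step 1: a path of inactive edges.* Let $Z_\tau=\mathcal N$. Working backwards, let $Z_{t-1}$ consist of the agents with at least two edges outside $E_t$ that lead into $Z_t$. Put $Y_t=\mathcal N\setminus Z_t$.

Suppose $|Y_t|\le N/4$, and let $\zeta=|Y_{t-1}|/N$. Every agent in $Y_{t-1}$ has at least $29$ edges that lie in $E_t$ or lead into $Y_t$. Since $|E_t|<N$, (12) gives

$$29\zeta\le2+7.5\,\zeta+5.5\sqrt\zeta .$$

This inequality fails for every $\zeta\ge1/4$. By backward induction, $Z_0\ne\emptyset$. Having two choices at each step gives a non-backtracking walk $v_0,\dots,v_\tau$ with $\{v_{t-1},v_t\}\notin E_t$ for every $t$.

*Step 2: two executions.* By the pigeonhole principle, two of the chosen disturbances differ only at $v_0$. In the two executions, let $I_t$ be the set of agents whose memories differ just after measuring $x(t)$. Let $J_t$ be the union of the clusters at time $t$ that meet $I_t$.

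The clusters coincide in both executions. A cluster with identical memories behaves identically, so inputs and end-of-period memories agree outside $J_t$. Hence $I_1=\{v_0\}$, and $I_{t+1}$ is contained in the union of $J_t$ and the neighbors of $I_t$. It follows that $I_t\subseteq\operatorname{Ball}(v_0,(t-1)s_0)$ and $J_t\subseteq\operatorname{Ball}(v_0,ts_0-1)$.

By the girth condition, $\operatorname{Ball}(v_0,\tau s_0)$ induces a tree, which we root at $v_0$. Let $W_t$ consist of $v_t$ and its descendants. We claim that $I_t\cap W_t=\emptyset$ for $1\le t\le\tau$.

This holds for $t=1$. Suppose it holds at $t$. The only edge into $W_t$ within the tree is $\{v_{t-1},v_t\}$, and it is inactive at time $t$. Thus $J_t\cap W_t=\emptyset$ and $I_{t+1}\cap W_t\subseteq\{v_t\}$. Since $W_{t+1}\subseteq W_t\setminus\{v_t\}$, the claim follows.

At time $t$, therefore, $v_t$ applies the same input in both executions, and all its neighbors other than $v_{t-1}$ have the same state. The difference in $x_{v_t}(t+1)$ is thus twice the difference in $x_{v_{t-1}}(t)$. The difference in $x_{v_0}(1)$ has norm $2\eta$, so the difference in $x_{v_\tau}(\tau+1)$ has norm $2^{\tau+1}\eta>2$. One of the two executions violates the state constraint, a contradiction. ∎

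Thus Assumptions 1 and 2 alone do not provide constants $\eta$ and $L$ as in part 1 of Theorem 2, for any protocol.

## VI. Conclusion

For centrally robustly feasible linear networks with uniform local bounds, and with either bounded graph dimension or a uniformly stabilizing decentralized gain, online clustering retains the centralized feasible region and disturbance tolerance up to any fixed margin. When large disturbances are sufficiently rare, the expected cluster size is bounded after a fixed transient, and the largest cluster is logarithmic in $N$ with high probability. On the chain example this order is optimal, while every state-independent schedule must join all $N$ agents. State dependence can therefore reduce the required cluster size exponentially.

Two questions remain for applications. One is to compute useful thresholds for a given plant, since the counting bound in Theorem 2 is crude. The other is whether the same cluster sizes also permit a near-centralized quadratic cost.
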